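# A sharp smoothness threshold for least squares estimators under interval censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Groeneboom recently compared two isotonic least squares estimators for interval censoring, case 2. The full estimator uses all three censoring indicators, whereas the simple estimator treats the two observation times separately. He stated a cube root limit theorem for the full estimator, subject to the negligibility of certain off-diagonal terms, and found the simple estimator inferior.

We determine how far this theorem extends. Let the hidden variable have a continuous positive density on $[0,1]$. Let the observation density be Hölder continuous of order $\alpha$, with the sum of its marginals positive near the interior point of interest; it may vanish elsewhere. For $\alpha\ge1/2$ we prove the limit theorem. For $\alpha<1/2$ the worst-case pointwise risk of the full estimator has the exact order $n^{-1/(4-2\alpha)}$. For each such $\alpha$ we construct a single observation density, positive and infinitely differentiable away from one edge of its domain, under which the error is positive and equal to $n^{-1/(4-2\alpha)+o_p(1)}$. The simple estimator keeps its cube root limit in all these models.

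The main tool is an $L_3$ risk bound that holds for every distribution function and every observation density.

*AMS subject classifications:* 62G05, 62G20, 62N01.

*Keywords:* interval censoring, isotonic least squares, off-diagonal terms, Chernoff's distribution, worst-case risk.

## 1. Introduction

In the interval censoring model, case 2, a sample $X_1,\dots,X_n$ from a distribution function $F_0$ is hidden. For subject $i$ we see two times $U_i<V_i$, independent of $X_i$, and the indicators

$$\Delta_{i0}=1_{\{X_i\le U_i\}},\qquad \Delta_{i1}=1_{\{U_i<X_i\le V_i\}},\qquad \Delta_{i2}=1_{\{X_i>V_i\}}.$$

The subjects are independent and identically distributed. We scale time so that $(U_i,V_i)$ has a density $h$ on $S=\{(u,v):0\le u\le v\le1\}$.

With one observation time per subject, the maximum likelihood estimator (MLE) is an isotonic least squares (LS) estimator, and it has a cube root limit [9]. With two times the methods differ. The limit of the MLE for separated observation times was derived in [5]. For non-separated times see the conjecture in [9] and the histogram estimator of [1].

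Groeneboom [7] proposed to minimize instead

$$\sum_{i=1}^n\Big[\{F(U_i)-\Delta_{i0}\}^2+\lambda\{F(V_i)-F(U_i)-\Delta_{i1}\}^2+\{1-F(V_i)-\Delta_{i2}\}^2\Big]\tag{1.1}$$

over distribution functions $F$. The choice $\lambda=1$ gives his *full* estimator. The choice $\lambda=0$ gives his *simple* estimator, which is of the type introduced in [12]. We allow any fixed $\lambda\ge0$.

For $\lambda>0$ the error at $V_i$ enters the estimating equation at $U_i$, and conversely. This produces the *off-diagonal terms*. Theorem 1 of [7] states a cube root limit for the full estimator when $h$ stays away from zero and has bounded derivatives. The proof that the off-diagonal terms are negligible is left open there, with a suggested route through the smooth functional theory of [4] and [6]. From simulations, [7] concludes that the simple estimator is the inferior one.

We show that the off-diagonal terms can be the dominant source of error, and we find exactly when this can happen on the Hölder scale. Suppose that $F_0$ has a continuous positive density on $[0,1]$, that $h$ is Hölder of order $\alpha$, and that the sum of the marginals of $h$ is positive near $t_0\in(0,1)$. The worst-case risks at $t_0$ over a Hölder ball then have the following orders.

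| | $\alpha\ge1/2$ | $0\le\alpha<1/2$ |
|---|---|---|
| $\lambda>0$ | $n^{-1/3}$ | $n^{-1/(4-2\alpha)}$ |
| $\lambda=0$ | $n^{-1/3}$ | $n^{-1/3}$ |

So below the threshold, any positive weight on the middle term of (1.1) costs a power of $n$. The loss also occurs for one fixed $h$, along the whole sequence of sample sizes. The positive half of the result completes the proof of Theorem 1 of [7] and shows that either of its two conditions on $h$ can be dropped.

The mechanism is as follows. Suppose that, far from $t_0$, the second observation times fall in short, well separated clusters. Isotonic regression underestimates $F_0$ on the left half of a cluster and overestimates it on the right half. If the right halves are paired with first observation times just to the left of $t_0$, these biases add up in the estimating equation there.

The closest earlier result on non-negligible off-diagonal terms that we know is in Groeneboom and Jongbloed [8]. It concerns the MLE in uniform deconvolution, where the observation distribution is singular. They argue that the off-diagonal term has the same order as the main terms, and they conjecture that the cube root rate survives. Dai, Song, Barber and Raskutti [3] show that ordinary isotonic regression can have a bias of nearly the order of its error. Our construction creates such a bias through the design and transports it to another location.

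For the upper bounds we use the $\ell_p$ contraction property of isotonic regression [13], and the comparison with a "toy estimator" from [9]. We also use the min-max method of Zhang [14] and of [2]. Zhang obtains the cube root rate in $\ell_p$ for $p<3$. We need $p=3$ without a logarithmic factor, and prove this case directly.

## 2. The least squares estimators

Put $\rho=\lambda/(1+\lambda)$ and

$$k(s,t)=h(s\wedge t,s\vee t),\qquad g(t)=\int_0^1k(s,t)\,ds.$$

Thus $g$ is the sum of the marginals of $h$. Let $K$ and $G$ be the measures with densities $k$ and $g$. Let $\mathbb K_n$ put mass $1/n$ at each point $(U_i,V_i)$ and $(V_i,U_i)$, and let $\mathbb G_n$ be its marginal.

Let $T_1<\dots<T_{2n}$ be the pooled observation times, and set $T_0=0$. We write $j'$ for the index of the other time of the subject observed at $T_j$. Criterion (1.1) is strictly convex in the values $F(T_j)$. We take as minimizer $\hat F_n$ the right-continuous step function on $[0,1]$ that starts at zero and jumps only at the $T_j$. Write

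$$e=\hat F_n-F_0,\qquad e_j=e(T_j),\qquad y_j=\hat F_n(T_j),\qquad \|e\|_3=\Big(\int|e|^3\,dG\Big)^{1/3},$$

with $y_0=0$ and $y_{2n+1}=1$. If $X$ is the hidden variable of the subject observed at $T_j$, define

$$\eta_j=1_{\{X\le T_j\}}-F_0(T_j),\qquad \xi_j=\eta_j-\rho\eta_{j'},\qquad Y_j=F_0(T_j)+\xi_j+\rho e_{j'}.\tag{2.1}$$

Let $\Pi$ be the Euclidean projection onto $\{0\le x_1\le\dots\le x_{2n}\le1\}$. It consists of isotonic regression followed by truncation to $[0,1]$. The next lemma is a version of Lemma 2 of [7].

**Lemma 1.**

(i) *$(y_1,\dots,y_{2n})=\Pi(Y_1,\dots,Y_{2n})$.*

(ii) *There are numbers $W_n(0),\dots,W_n(2n)\ge0$ with $W_n(j)-W_n(j-1)=Y_j-y_j$, and $W_n(i)=0$ whenever $y_i<y_{i+1}$.*

(iii) *For $\theta\in[0,1)$ let $i(\theta)=\#\{1\le j\le2n:y_j\le\theta\}$. Then $W_n(i(\theta))=0$, and $i(\theta)$ minimizes $i\mapsto\sum_{j\le i}(Y_j-\theta)$.*

*Proof.* At $\hat F_n$, the derivative of (1.1) with respect to $F(T_j)$ is $2(1+\lambda)(y_j-Y_j)$. So the optimality conditions are those of the projection in (i). The $W_n(i)$ are the Lagrange multipliers of the constraints $y_i\le y_{i+1}$ in this projection, which gives (ii). Finally,

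$$\sum_{j\le i}(Y_j-\theta)=W_n(i)+\sum_{j\le i}(y_j-\theta)-W_n(0).$$

Since $y_{i(\theta)}\le\theta<y_{i(\theta)+1}$, the first two terms on the right are both minimal at $i(\theta)$. ∎

Our first theorem needs no regularity. All theorems are proved in the Appendix.

**Theorem 1.** *There is an absolute constant $C$ such that, for every distribution function $F_0$, every density $h$, every $\lambda\ge0$ and every $n$,*

$$E\sum_{j=1}^{2n}|e_j|^3\le C(1+\lambda)^3,\qquad E\|e\|_3^3\le\frac{C(1+\lambda)^3}{n}.$$

From now on $t_0\in(0,1)$ is fixed and we assume the condition of [7] on $F_0$:

**(F)** $F_0$ is concentrated on $[0,1]$ and has a continuous, strictly positive density $f_0$ on this interval.

For the limit theorem we use the following condition on $h$.

**(H)** We have $g(t_0)>0$, and $k(s,t)\to k(t_0,t)$ for almost every $t$ as $s\to t_0$. There is a function $\bar k$ with $k(s,\cdot)\le\bar k$ for all $s$ near $t_0$ and, with $0/0=0$,

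$$\int_0^1\bar k(t)^{3/2}g(t)^{-1/2}\,dt<\infty.\tag{2.2}$$

Define

$$a_{t_0}^2=4\int_0^1\operatorname{var}\big(1_{\{X\le t_0\}}-\rho1_{\{X\le t\}}\big)\,k(t_0,t)\,dt,\qquad b_{t_0}=g(t_0),\qquad \sigma_{t_0}=\Big(\frac{a_{t_0}^2f_0(t_0)}{b_{t_0}^2}\Big)^{1/3}.$$

**Theorem 2.** *Under (F) and (H),*

$$n^{1/3}\{\hat F_n(t_0)-F_0(t_0)\}/\sigma_{t_0}\xrightarrow{\mathcal D}Z,$$

*where $Z=\operatorname{argmin}_t\{W(t)+t^2\}$ and $W$ is standard two-sided Brownian motion. If $\lambda=0$, condition (2.2) can be replaced by $\int\bar k<\infty$.*

**Remark 1.** Condition (H) holds if $h$ is bounded and continuous on $\{u<v\}$ and $g$ stays away from zero. This covers the assumptions of [7]. By Lemma 3 below, (H) also holds if $h$ is Hölder of order $1/2$ and $g(t_0)>0$.

For $\lambda=1$, our $a_{t_0}$ and $b_{t_0}$ are those of [7]. The formula for $\sigma_{t_0}$ there contains $f_0(t_0)^{2/3}$. Brownian scaling gives $f_0(t_0)^{1/3}$, as in the current status model.

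**Remark 2.** On either side of $t_0$, the variance in $a_{t_0}^2$ is a concave function of $F_0(t)$. Checking the endpoints shows that it is at least $(1-\rho)^2F_0(t_0)\{1-F_0(t_0)\}$. So $\sigma_{t_0}>0$. It also follows that, under (H), the full estimator improves the scale of the simple one by a factor of at most $2^{2/3}$.

For $0\le\alpha\le1$, let $\mathcal H_\alpha(L)$ be the class of continuous densities $h$ on $S$ such that

$$h\le L,\qquad |h(x)-h(x')|\le L|x-x'|^\alpha,\qquad g(t)\ge1/L\ \text{ for }|t-t_0|\le1/L.$$

Put

$$\gamma=\min\Big\{\frac13,\ \frac1{4-2\alpha}\Big\}.$$

**Theorem 3.** *Assume (F). Let $0\le\alpha\le1$, and let $L$ exceed a constant depending only on $t_0$. If $\lambda>0$, there are constants $0<c<C$ such that, for all large $n$,*

$$c\,n^{-\gamma}\le\sup_{h\in\mathcal H_\alpha(L)}E\big|\hat F_n(t_0)-F_0(t_0)\big|\le C\,n^{-\gamma}.$$

*If $\lambda=0$, the same holds with $1/3$ in place of $\gamma$.*

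The unfavorable densities are built from the following pieces. Fix $t_1=t_0/2$ and $v_*\in(t_0,1)$. Fix also a $C^\infty$ function $\beta$, supported in $[1/2,1]$, with $0\le\beta\le1$ and $\int\beta=1/4$. Given $\delta,A,w\in(0,1/4]$ and an interval $R=[v_0,v_0+\ell]\subset[v_*,1]$, set

$$\omega=\frac{\delta}{Aw\ell},\qquad r=\frac\omega w,\qquad m=\Big\lfloor\frac\ell r\Big\rfloor-1,\qquad v_\nu=v_0+\nu r.$$

The *layer* with these parameters is the function

$$p(u,v)=A\,\beta\Big(\frac{t_0-u}\delta\Big)\beta^+(v)+A\,\beta\Big(\frac{t_1-u}\delta\Big)\beta^-(v),\qquad \beta^\pm(v)=\sum_{\nu=1}^m\beta\Big(\pm\frac{v-v_\nu}\omega\Big).\tag{2.3}$$

It has $m$ clusters of half-width $\omega$ at spacing $r$. Their right halves are paired with times near $t_0$, and their left halves with times near $t_1$. Since $\omega\ge\delta$, we have $p\le2A$ and $|\nabla p|\le CA/\delta$. So the Hölder norm of order $\alpha$ of $p$ is at most $CA\delta^{-\alpha}$.

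**Example 1.** Let $0\le\alpha<1/2$, and let $p_l$ be the layer with

$$\delta_l=2^{-l^3},\qquad w_l=2^{-7l^2},\qquad A_l=w_l\delta_l^\alpha,\qquad R_l=[1-2^{1-l},\,1-2^{-l}].$$

For a sufficiently large $l_0$, let $h$ be the density proportional to

$$\exp\Big\{-\frac1{1-v}\Big\}+\sum_{l\ge l_0}p_l(u,v).$$

The sum is locally finite on $\{v<1\}$, so $h$ is positive and $C^\infty$ there. Since $\sum w_l<\infty$, it belongs to $\mathcal H_\alpha(L)$ for some $L$. It does not depend on $n$, $F_0$ or $\lambda$.

**Theorem 4.** *Let $0\le\alpha<1/2$, let $h$ be the density of Example 1, and assume (F). For every $\lambda>0$ there is a constant $C$ such that*

$$P\Big\{n^{-\gamma}\exp\{-C(\log n)^{2/3}\}\le\hat F_n(t_0)-F_0(t_0)\le n^{-\gamma}\log n\Big\}\to1.$$

*In particular, $n^{1/3}\{\hat F_n(t_0)-F_0(t_0)\}\to\infty$ in probability. For $\lambda=0$ the conclusion of Theorem 2 holds.*

**Remark 3.** Condition (2.2) says that $\bar k/g\in L_{3/2}(G)$. By Lemma 3, Example 1 with $0<\alpha<1/2$ satisfies (H) with $L_{1+\alpha}(G)$ in place of $L_{3/2}(G)$. So for $\lambda>0$ the exponent $3/2$ cannot be lowered.

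## 3. The off-diagonal terms

Below, $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. We use two standard maximal inequalities, verified in Section 5.1.

**Lemma 2.** (a) *Let $j_1,j_2,\dots$ be distinct indices, determined by the observation times, and let $\Sigma_i=\xi_{j_1}+\dots+\xi_{j_i}$. Conditionally on the observation times, for $m\ge1$ and $0<\varepsilon\le1$,*

$$E\max_{i\le m}|\Sigma_i|^3\le Cm^{3/2},\qquad E\max_{i\ge m}|\Sigma_i/i|^3\le Cm^{-3/2},\qquad E\max_{i\ge0}(|\Sigma_i|-\varepsilon i)\le C/\varepsilon.$$

(b) *For every bounded measurable $\varphi$,*

$$E\sup_{I,b}\Big|\int1_I(s)\,b(t)\,\varphi(s,t)\,d(\mathbb K_n-K)\Big|\le C\Big(\frac1n\int\varphi^2\,dK\Big)^{1/2}.$$

*Here $I$ ranges over intervals, and $b$ over functions with $|b|\le1$ and total variation at most $2$. The constants are absolute.*

Note that $e$ and $|e|$ are admissible choices of $b$.

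By (2.1), for an interval $I$ and $\theta\in[0,1]$,

$$\frac1n\sum_{T_j\in I}(Y_j-\theta)=\int_I(F_0-\theta)\,dG+\rho B_n(I)+\mathcal E_n(I,\theta),\tag{3.1}$$

where

$$B_n(I)=\int_I\int_0^1e(t)k(s,t)\,dt\,ds,$$

$$\mathcal E_n(I,\theta)=\frac1n\sum_{T_j\in I}\xi_j+\int1_I(s)\{F_0(s)-\theta+\rho e(t)\}\,d(\mathbb K_n-K).$$

The off-diagonal terms of [7] add up to $-n^{-1}\sum_{T_j\in I}e_{j'}$. So $B_n(I)$ is, up to sign, their population version.

Suppose that $g\le C$ on an interval $\mathcal N$ around $t_0$. Consider the intervals $I\subset\mathcal N$ whose closure contains $t_0$. By Lemma 2, the supremum of $|\mathcal E_n(I,\theta)|$ over $\theta$ and $|I|\le x$ has expectation at most $C(x/n)^{1/2}$. Summing over dyadic lengths gives

$$E\,\mathcal E_n^*(x)\le C(nx)^{-1/2},\qquad\text{where }\ \mathcal E_n^*(x)=\sup_{\theta,\ |I|\ge x}\frac{|\mathcal E_n(I,\theta)|}{|I|}.\tag{3.2}$$

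Lemma 1(iii) gives two forms of the switch relation. For $\theta\in[0,1)$ and $s<t_0\le t$,

$$\hat F_n(t_0)>\theta\ \Longrightarrow\ \text{(3.1) is nonnegative for }I=[T_{i(\theta)+1},\,t],\text{ and }t_0\in I,\tag{3.3}$$

$$\hat F_n(t_0)\le\theta\ \Longrightarrow\ \text{(3.1) is nonpositive for }I=(s,\,t_0\vee T_{i(\theta)}].\tag{3.4}$$

If $g\ge c$ near $t_0$, then Theorem 1 and monotonicity show that $\hat F_n(t)\to F_0(t)$ in probability for each $t$ near $t_0$. Since $F_0$ is strictly increasing, it follows that

$$\theta_n\to F_0(t_0)\ \Longrightarrow\ T_{i(\theta_n)}\to t_0\ \text{ in probability}.\tag{3.5}$$

Both (3.2) and (3.5) remain true if $h$ depends on $n$ and the bounds on $g$ are uniform.

The threshold $1/2$ comes from the next lemma.

**Lemma 3.** *Let $0\le\alpha\le1/2$. Let $h$ be continuous with $0\le h\le L$, and Hölder of order $\alpha$ with constant $L$. Then, for every interval $I\subset[0,1]$,*

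$$k(s,t)\le Cg(t)^{\alpha/(1+\alpha)},\qquad |B_n(I)|\le C|I|^{1-(1-2\alpha)/3}\,\|e\|_3,$$

*where $C$ depends only on $\alpha$ and $L$.*

*Proof.* The first bound is trivial for $\alpha=0$. If $\alpha>0$ and $k(s,t)=z$, then $k(\cdot,t)\ge z/2$ on an interval of length $(z/2L)^{1/\alpha}$. So $g(t)\ge cz^{1+1/\alpha}$, which is the first bound.

Put $k_I(t)=|I|^{-1}\int_Ik(s,t)\,ds$. We claim that $k_I^3\le C|I|^{2\alpha-1}g$. Where $k_I\le L|I|^\alpha$, this follows from $k_I\le g/|I|$. Elsewhere we must have $\alpha>0$, and then

$$k_I^3=k_I^{1+1/\alpha}\,k_I^{2-1/\alpha}\le Cg\,|I|^{2\alpha-1},$$

because $2-1/\alpha\le0$. Hölder's inequality now gives

$$|B_n(I)|\le|I|\,\|e\|_3\Big(\int k_I^{3/2}g^{-1/2}\,dt\Big)^{2/3}\le C|I|^{1-(1-2\alpha)/3}\|e\|_3.\qquad∎$$

Under (H) the off-diagonal terms are negligible. This is the step left open in [7].

**Lemma 4.** *Assume (F) and (H), fix $z_0>0$, and let $I_0=[t_0-z_0n^{-1/3},\,t_0+z_0n^{-1/3}]$. Uniformly over intervals $I\subset I_0$,*

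$$B_n(I)=o_p(n^{-2/3}),\qquad\int1_I(s)e(t)\,d(\mathbb K_n-K)=o_p(n^{-2/3}).$$

*Proof.* Let $\psi\in C^1[0,1]$ vanish at $0$ and $1$, and put $\phi=\psi\circ F_0$. Summation by parts and Lemma 1(ii) give $\sum_j\psi(y_j)(Y_j-y_j)=0$. That is,

$$\sum_j\psi(y_j)(e_j-\rho e_{j'})=\sum_j\psi(y_j)\xi_j.$$

The sequence $\psi(y_j)$ has bounded variation, so the right side is $O_p(n^{1/2})$ by Lemma 2(a). Replacing $\psi(y_j)$ by $\phi(T_j)$ on the left costs at most $C\sum e_j^2$. This is $O_p(n^{1/3})$ by Theorem 1. Hence

$$\int e(t)\{\phi(t)-\rho\phi(s)\}\,d\mathbb K_n=O_p(n^{-1/2}).$$

By Lemma 2(b) we may replace $\mathbb K_n$ by $K$, and obtain

$$\int e\,(\phi-\rho\mathcal P\phi)\,dG=O_p(n^{-1/2}),\qquad\text{where }\ \mathcal P\phi(t)=\frac1{g(t)}\int\phi(s)k(s,t)\,ds.$$

By Jensen's inequality $\mathcal P$ has norm at most one on $L_{3/2}(G)$, so $\mathrm{Id}-\rho\mathcal P$ is invertible. The functions $\phi$ are dense in $L_{3/2}(G)$ by (F). Hence so are the functions $\phi-\rho\mathcal P\phi$. Since $\|e\|_3=O_p(n^{-1/3})$, we conclude that

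$$\int\kappa\,e\,dG=o_p(n^{-1/3})\qquad\text{for every }\kappa\in L_{3/2}(G).$$

By (H) and dominated convergence, $k(s,\cdot)/g\to k(t_0,\cdot)/g$ in $L_{3/2}(G)$ as $s\to t_0$. Therefore $\int e(t)k(s,t)\,dt=o_p(n^{-1/3})$ uniformly in $s\in I_0$. This proves the first assertion.

For the second, let $\bar K$ be the measure with density $\bar k$. By (2.2) and Hölder's inequality it is finite, and $\int|e|\,d\bar K\le C\|e\|_3$.

Let $J_\theta$ be the set where exactly one of $\hat F_n$ and $F_0$ exceeds $\theta$. If nonempty, it is an interval with endpoint $F_0^{-1}(\theta)$. We have $e=\int_0^1\pm1_{J_\theta}\,d\theta$ and $\int_0^1\bar K(J_\theta)\,d\theta=\int|e|\,d\bar K$.

Fix $\varepsilon>0$. If $\bar K(J_\theta)\le\varepsilon$, then $J_\theta$ lies in a nonrandom interval $Q_\theta$ with $\bar K(Q_\theta)\le2\varepsilon$. By Markov's inequality, the remaining $\theta$ have Lebesgue measure at most $C\|e\|_3/\varepsilon$. So the integral in question is bounded in absolute value by

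$$\int_0^1\sup_{I\subset I_0,\,J\subset Q_\theta}|(\mathbb K_n-K)(I\times J)|\,d\theta+\frac{C\|e\|_3}\varepsilon\sup_{I\subset I_0,\,J}|(\mathbb K_n-K)(I\times J)|,$$

where $J$ ranges over intervals. By Lemma 2(b), the first term has expectation at most $C\varepsilon^{1/2}n^{-2/3}$ and the second is $o_p(n^{-2/3})$. Let $\varepsilon\downarrow0$. ∎

In the opposite direction, one layer is enough to make the off-diagonal terms dominate. Consider densities

$$h_n=\kappa_n(h^0+p_n+q_n),\qquad c\le\kappa_n\le C,\tag{3.6}$$

with the following components.

- The function $h^0\ge0$ is fixed and Lipschitz. The sum $g^0$ of its marginals is positive at $t_0$ and $t_1$.
- The function $p_n$ is a layer, whose parameters depend on $n$.
- The function $q_n$ satisfies $0\le q_n\le C$. It vanishes unless $u\le t_0$ and $v\in[v_*,1]\setminus R$.

Put

$$\chi=(nA\delta\omega^3)^{1/2},\qquad \mu=A\delta w\ell,\qquad \mu'=\iint_{u>t_0-\delta}q_n(u,v)\,du\,dv.$$

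Here $\chi$ compares the width of a cluster with the standard error of an average over it, and $\mu$ is the order of the mass of $p_n$.

**Lemma 5.** *Assume (F) and $\lambda>0$, and let the observation density be (3.6). Suppose that*

$$\delta\to0,\qquad n\delta^3\to\infty,\qquad m\to\infty,\qquad n\int_Rg^0\to0,\tag{3.7}$$

$$\chi\to0,\qquad\frac w{\ell\chi}\to0,\qquad\Big(\frac{\mu'}\mu\Big)^2\frac\chi{w\ell}\to0.\tag{3.8}$$

*Then $P\{\hat F_n(t_0)>F_0(t_0)+\delta\}\to1$.*

The proof is in Section 5.4.

## 4. Conclusion

Under (F), the limit theorem of [7] holds if $h$ is bounded, continuous and bounded away from zero. It also holds if $h$ is Hölder of order $1/2$ and $g(t_0)>0$. No smaller Hölder exponent suffices, and Theorem 3 gives the exact worst-case rate for each exponent.

The comparison of the two LS estimators therefore depends on the design. Under (H) the full estimator can gain at most a bounded factor over the simple one. For continuous $h$ its error can be as large as $n^{-1/4}$, while the simple estimator keeps the rate $n^{-1/3}$.

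Example 1 oscillates strongly near one edge of $S$. It does not conflict with the simulations in [7], which use a uniform $h$. We have not tried to optimize the subpolynomial factor in Theorem 4, and we make no claim about the MLE.

## 5. Appendix

### 5.1. Proof of Lemma 2

(a) Given the observation times, the $\xi_j$ attached to the $U_i$ are independent, centered and bounded by $2$. The same holds for those attached to the $V_i$. So $\Sigma_i$ is a sum of two martingales with bounded increments, and the first bound follows from the inequalities of Doob and Burkholder.

The second bound follows by applying the first on the dyadic blocks $2^lm\le i<2^{l+1}m$. For the third, take $m=\lceil\varepsilon^{-2}\rceil$. Use the first bound for $i\le m$, and use $(x-y)_+\le x^3/y^2$ with $y=\varepsilon2^lm$ on the $l$th block. The total is at most $Cm^{1/2}+C\varepsilon^{-2}m^{-1/2}\le C/\varepsilon$.

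(b) Each admissible $b$ is a signed mixture of indicators of intervals, with bounded total weight. So it suffices to consider the functions $\varphi1_{I\times J}$, which form a VC class with envelope $|\varphi|$. For such a class, the expected supremum of the empirical process is at most a constant times the $L_2$ norm of the envelope ([11], Theorems 2.6.7 and 2.14.1). Apply this to the samples $(U_i,V_i)$ and $(V_i,U_i)$ separately. ∎

### 5.2. Proof of Theorem 1

Write $F_j=F_0(T_j)$, and let $\tilde y=\Pi(F+\xi)$ be the toy estimator. Isotonic regression is a contraction in every $\ell_p$ norm ([13], Theorem 1 and Lemma 1), and so is truncation. The map $j\mapsto j'$ is a permutation. So Lemma 1(i) gives $\|y-\tilde y\|_{\ell_3}\le\rho\|y-F\|_{\ell_3}$, and therefore

$$\|y-F\|_{\ell_3}\le(1+\lambda)\|\tilde y-F\|_{\ell_3}.\tag{5.1}$$

*The toy estimator.* We condition on the observation times. Truncation only reduces the errors, so we may replace $\tilde y$ by the untruncated isotonic regression $y^*$.

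By the min-max formula [10], $y_j^*$ is the minimum over $b\ge j$ of the maximum over $a\le j$ of the average of $F+\xi$ on $\{a,\dots,b\}$. Lemma 2(a) then shows that, for every $b\ge j$,

$$E(y_j^*-F_j)_+^3\le C\{F_b-F_j+(b-j+1)^{-1/2}\}^3.\tag{5.2}$$

Going from left to right, split the indices into blocks $\mathcal B_1,\dots,\mathcal B_q$. Make each block as long as possible, subject to $F$ varying by at most $|\mathcal B_l|^{-1/2}$ on it. For $l<q$, let $d_l$ be the increase of $F$ from the first index of $\mathcal B_l$ to the first index of $\mathcal B_{l+1}$. Maximality gives $d_l\ge(2|\mathcal B_l|)^{-1/2}$. Since $\sum d_l\le1$, we get $\sum_{l\le q}|\mathcal B_l|^{-1/2}\le3$.

Let $j$ be the $i$th index from the end of $\mathcal B_l$. If $b$ is the last index of $\mathcal B_l$, the expression in braces in (5.2) is at most $2i^{-1/2}$. If $l<q$ and $b$ is the last index of $\mathcal B_{l+1}$, it is at most $x_l=d_l+2|\mathcal B_{l+1}|^{-1/2}$. Now

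$$\sum_{i\ge1}\min\{8i^{-3/2},x_l^3\}\le\int_0^\infty\min\{8t^{-3/2},x_l^3\}\,dt=12x_l,\qquad\sum_{l<q}x_l\le7.$$

The last block contributes at most $C\sum i^{-3/2}$. Hence $E\sum_j(y_j^*-F_j)_+^3\le C$. Negative parts are symmetric. With (5.1), this proves the first inequality of the theorem.

*Passing from $\mathbb G_n$ to $G$.* We have

$$e(t)_+^3=6\iint_{0<\theta<\theta'<1}(\theta'-\theta)\,1_{J_{\theta,\theta'}}(t)\,d\theta\,d\theta',\qquad J_{\theta,\theta'}=\{t:F_0(t)\le\theta,\ \hat F_n(t)>\theta'\}.$$

The set $J_{\theta,\theta'}$ is a terminal subinterval of the nonrandom interval $\{F_0\le\theta\}$. Let $M_\theta$ be the supremum of $n\{G(J)-2\mathbb G_n(J)\}$ over all such subintervals $J$.

We claim that $EM_\theta\le C$. Treat the $U_i$ and the $V_i$ separately. By the quantile transformation, each contributes at most $\max_{0\le i\le n}\{n\upsilon_{i+1}-2i\}$, where $\upsilon_1<\dots<\upsilon_n$ are uniform order statistics and $\upsilon_{n+1}=1$. The binomial lower tail bound gives

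$$P\{n\upsilon_{i+1}>2i+x\}\le\exp\{-(2i+x)/8\},\qquad x>0.$$

Summing over $i$ and integrating over $x$ proves the claim.

It follows that $E\int e_+^3\,dG\le2E\int e_+^3\,d\mathbb G_n+C/n$. The negative part is treated in the same way. ∎

### 5.3. Proof of Theorem 2

By (H), $g$ is continuous at $t_0$. Choose an interval $\mathcal N$ around $t_0$ on which $c\le g\le C$ and $k(s,\cdot)\le\bar k$. For $I\subset\mathcal N$, condition (2.2) gives $|B_n(I)|\le C|I|\,\|e\|_3$.

Fix $x\in\mathbb R$ and put $\theta=F_0(t_0)+xn^{-1/3}$. For $t\ge t_0$ let $\mathbb M_n(t)$ be (3.1) with $I=(t_0,t]$. For $t<t_0$ let it be minus (3.1) with $I=(t,t_0]$.

Set $\tau_n=T_{i(\theta)}$ if $\hat F_n(t_0)>\theta$, and $\tau_n=t_0\vee T_{i(\theta)}$ otherwise. By Lemma 1(iii), $\tau_n$ minimizes $\mathbb M_n$, and

$$\{\hat F_n(t_0)>\theta\}=\{\tau_n<t_0\}.$$

By (3.5), $\tau_n\in\mathcal N$ with probability tending to one. If also $|\tau_n-t_0|\ge n^{-1/3}$, the inequality $\mathbb M_n(\tau_n)\le0$ gives

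$$c|\tau_n-t_0|\le C|x|n^{-1/3}+C\|e\|_3+\mathcal E_n^*(n^{-1/3}).$$

So $\tau_n-t_0=O_p(n^{-1/3})$, by Theorem 1 and (3.2).

Now consider $n^{2/3}\mathbb M_n(t_0+zn^{-1/3})$ for $|z|\le z_0$, and let $I_0$ be as in Lemma 4. Its terms behave as follows, uniformly in $z$.

- The first term of (3.1) converges to $b_{t_0}\{\frac12f_0(t_0)z^2-xz\}$.
- The terms containing $e$ tend to zero in probability, by Lemma 4.
- The integral of $1_I(s)\{F_0(s)-\theta\}$ with respect to $\mathbb K_n-K$ contributes $O_p(n^{-1/3})$, by Lemma 2(b).

What remains is $\pm n^{-1/3}\sum_{T_j\in I}\xi_j$. This is a sum of $n$ independent centered processes, indexed by intervals and bounded by $Cn^{-1/3}$. Subjects with both times in $I_0$ contribute at most

$$Cn^{1/3}K(I_0\times I_0)\le C\int_{I_0}\bar k\to0$$

to its covariances. By dominated convergence, the covariances therefore tend to those of $\frac12a_{t_0}W$. The central limit theorem for VC classes changing with $n$ ([11], Theorem 2.11.22) gives convergence in distribution to this process.

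By the argmax theorem ([11], Theorem 3.2.2), $n^{1/3}(\tau_n-t_0)$ converges in distribution to

$$\operatorname{argmin}_z\big\{a_{t_0}W(z)+b_{t_0}f_0(t_0)z^2-2b_{t_0}xz\big\}\ \overset{\mathcal D}=\ \frac x{f_0(t_0)}+\Big(\frac{a_{t_0}}{b_{t_0}f_0(t_0)}\Big)^{2/3}Z.$$

Since $Z$ is symmetric and has a continuous distribution, $P\{\hat F_n(t_0)>\theta\}\to P\{\sigma_{t_0}Z>x\}$.

If $\lambda=0$, the terms containing $e$ are absent from (3.1), and only the integrability of $\bar k$ is used. ∎

### 5.4. Proof of Lemma 5

Let $\mathcal C_\nu^-=[v_\nu-\omega,v_\nu)$ and $\mathcal C_\nu^+=[v_\nu,v_\nu+\omega]$, and put $\mathcal C^+=\bigcup_\nu\mathcal C_\nu^+$. The layer contributes on average $N=\kappa_nnA\delta\omega/16$ observation times to each half-cluster. Put $D=m\sqrt N$. We will show that the errors in $\mathcal C^+$ add up to at least $cD$.

The definitions give

$$m\asymp\frac{w\ell}\omega,\qquad\sqrt N\asymp\frac\chi\omega,\qquad n\mu\asymp mN.$$

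Consequently

$$\frac{r^{-2}}D\asymp\frac w{\ell\chi},\qquad\frac{n\delta^2}D\asymp\frac{\omega mN}D\asymp\chi,\qquad\frac{\sqrt{mN}}D=m^{-1/2},\tag{5.3}$$

and all these ratios tend to zero. Moreover,

$$(n\mu)^{2/3}\asymp\Big(\frac\chi{w\ell}\Big)^{1/3}D,\qquad\frac{\sqrt N}m\asymp\frac\chi{w\ell}\to\infty.\tag{5.4}$$

Let $\Omega_n$ be the event that the following two statements hold.

- Every observation time in $R$ is a $V_i$ that lies in a half-cluster and has $U_i\in[t_0/4,t_0]$.
- The numbers $N_\nu^\pm$ of times in $\mathcal C_\nu^\pm$ all lie in $[N/2,2N]$.

We have $n\int_Rg^0\to0$ and $m/N\to0$. So $P(\Omega_n)\to1$, by Chebyshev's inequality and a union bound. The event $\Omega_n$ depends only on the observation times, and we work on it from now on. Put

$$i_\nu=\#\{j:T_j<v_\nu\},\qquad i_\nu^*=\#\{j:T_j\le v_\nu+\omega\},\qquad\Phi=\sum_{T_j\in R}|e_{j'}|.$$

**Step 1: $\Phi=o_p(D)$.** We have $\Phi=n\int|e(t)|1_R(s)\,d\mathbb K_n$. By Lemma 2(b), replacing $\mathbb K_n$ by $K$ costs $O_p(\sqrt{mN})$.

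In the resulting integral, $h^0$ contributes $o(1)$ and $q_n$ contributes nothing. Since $g\ge c$ near $t_0$ and $t_1$, Hölder's inequality bounds the contribution of $p_n$ by

$$CnAm\omega\int_{[t_1-\delta,t_1]\cup[t_0-\delta,t_0]}|e(t)|\,dt\le CnAw\ell\,\delta^{2/3}\|e\|_3.$$

By Theorem 1 this is $O_p\{(n\mu)^{2/3}(Aw\ell)^{1/3}\}$. By (5.4) it is therefore $O_p\{(A\chi)^{1/3}D\}=o_p(D)$.

**Step 2: $W_n$ is large at the centers of the clusters.** Write $\sum_\pm$ for sums over $T_j\in\mathcal C_\nu^\pm$. Since $W_n\ge0$, Lemma 1(ii) gives

$$W_n(i_\nu)\ge{\textstyle\sum_-}(Y_j-y_j),\qquad W_n(i_\nu)\ge-{\textstyle\sum_+}(Y_j-y_j).$$

Average these two inequalities with weights proportional to $N_\nu^+$ and $N_\nu^-$. The $y_j$ are nondecreasing, so their contribution is nonnegative and can be dropped. Also, $F_0$ varies by at most $C\omega$ on the cluster. Using $W_n(i_\nu)\ge0$ once more, we get

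$$W_n(i_\nu)\ge(\zeta_\nu)_+-C\omega N-\sum_{T_j\in\mathcal C_\nu^-\cup\,\mathcal C_\nu^+}|e_{j'}|,\qquad\zeta_\nu=\frac{N_\nu^+\sum_-\xi_j-N_\nu^-\sum_+\xi_j}{N_\nu^++N_\nu^-}.$$

Given the observation times, the $\xi_j$ with $T_j\in R$ are independent, because they belong to different subjects. Their variances are at least $c$. Indeed, $1_{\{X\le V_i\}}-\rho1_{\{X\le U_i\}}$ equals $1-\rho$ with probability at least $F_0(t_0/4)$, and equals $1$ with probability at least $F_0(v_*)-F_0(t_0)$.

So, conditionally, $E\zeta_\nu^2\ge cN$ and $E\zeta_\nu^4\le CN^2$. Hence

$$E(\zeta_\nu)_+=\tfrac12E|\zeta_\nu|\ge\tfrac12(E\zeta_\nu^2)^{3/2}(E\zeta_\nu^4)^{-1/2}\ge c\sqrt N.$$

The conditional variance of $\sum_\nu(\zeta_\nu)_+$ is at most $CmN$. With (5.3) and Step 1 we obtain

$$\sum_\nu W_n(i_\nu)\ge cD-o_p(D).\tag{5.5}$$

**Step 3: $W_n$ is small at the ends of the clusters.** Put $\theta_\nu=F_0(v_\nu+r/2)$ and $\varepsilon=\frac r4\min f_0$. No observation time is closer than $r/4$ to $v_\nu+r/2$. So $|F_0(T_j)-\theta_\nu|\ge\varepsilon$ for all $j$.

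Let $J_\nu$ be the set of $j$ for which exactly one of $F_0(T_j)$ and $y_j$ exceeds $\theta_\nu$. It consists of the indices between $i_\nu^*$ and $i(\theta_\nu)$. Recall that $W_n(i(\theta_\nu))=0$. If $i(\theta_\nu)\le i_\nu^*$, then

$$W_n(i_\nu^*)=\sum_{J_\nu}(Y_j-y_j)\le\sum_{J_\nu}(\xi_j-\varepsilon+|e_{j'}|).$$

Otherwise,

$$W_n(i_\nu^*)=\sum_{J_\nu}(y_j-Y_j)\le\sum_{J_\nu}(-\xi_j-\varepsilon+|e_{j'}|).$$

Apply Lemma 2(a) to the left and to the right of $i_\nu^*$. In both cases,

$$W_n(i_\nu^*)\le\Xi_\nu+\sum_{J_\nu}|e_{j'}|,\qquad\text{with }\Xi_\nu\ge0\text{ and }E\,\Xi_\nu\le C/\varepsilon.$$

If $j\in J_\nu$, then $\theta_\nu$ lies between $F_0(T_j)$ and $y_j$, and so $|e_j|\ge\varepsilon$. The $\theta_\nu$ are at least $4\varepsilon$ apart. Hence each $j$ belongs to at most $2e_j^2/\varepsilon^2$ of the sets $J_\nu$.

By Hölder's inequality $\sum_je_j^2|e_{j'}|\le\sum_j|e_j|^3$. So Theorem 1, the bound $m\le1/r$ and (5.3) give

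$$\sum_\nu W_n(i_\nu^*)\le\sum_\nu\Xi_\nu+\frac2{\varepsilon^2}\sum_j|e_j|^3=O_p(r^{-2})=o_p(D).\tag{5.6}$$

**Step 4: the bias on the right halves.** By Lemma 1(ii) and (2.1),

$$\sum_{T_j\in\mathcal C^+}e_j=\sum_\nu\{W_n(i_\nu)-W_n(i_\nu^*)\}+\sum_{T_j\in\mathcal C^+}(\xi_j+\rho e_{j'}).$$

The last sum is at most $O_p(\sqrt{mN})+\Phi$ in absolute value. By (5.5) and (5.6), the left side is at least $cD-o_p(D)$.

By Lemma 2(b), the left side differs from $n\int_{\mathcal C^+}e\,dG$ by $O_p(\sqrt{mN})$. The contribution of $h^0$ to this integral is $o(1)$. Hence

$$\frac{\kappa_nA\delta}4\int\beta^+(v)e(v)\,dv\ge\frac{cD-o_p(D)}n.\tag{5.7}$$

**Step 5: transport to $t_0$.** Let $\theta=F_0(t_0)+\delta$ and $I=(t_0-\delta,\,t_0\vee T_{i(\theta)}]$. By (3.5), with probability tending to one, $I$ lies to the left of $v_*$ in a neighborhood of $t_0$ where $g\ge c$. We split $B_n(I)$ according to (3.6).

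- The contribution of $p_n$ is exactly the left side of (5.7).
- The kernel of $h^0$ is at most $C(g^0)^{1/3}\le Cg^{1/3}$, by the first bound in Lemma 3 with $\alpha=1/2$. So its contribution is at most $C|I|\,\|e\|_3$ in absolute value.
- The function $v\mapsto\int_Iq_n(u,v)\,du$ is at most $Cg(v)$, and its integral is at most $\mu'$. By Hölder's inequality, the contribution of $q_n$ is at most $C(\mu')^{2/3}\|e\|_3$ in absolute value. This is $O_p\{(n\mu')^{2/3}/n\}$, which is $o_p(D/n)$ by (5.4) and (3.8).

Further, $\int_I(F_0-\theta)\,dG\ge c|I|^2-C\delta|I|$. Since $n\delta^3\to\infty$, both $\|e\|_3$ and $\mathcal E_n^*(\delta)$ are $O_p(\delta)$. As $\rho>0$, expression (3.1) is therefore at least

$$c|I|^2-O_p(\delta)|I|+\frac{cD-o_p(D)}n\ \ge\ \frac{cD-o_p(D)-O_p(n\delta^2)}n.$$

By (5.3), this is positive with probability tending to one. On that event, (3.4) rules out $\hat F_n(t_0)\le\theta$. ∎

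### 5.5. Proofs of Theorems 3 and 4

*Upper bound in Theorem 3.* A density in $\mathcal H_\alpha(L)$ with $\alpha>1/2$ is also Hölder of order $1/2$, so we may assume $\alpha\le1/2$. Let $x=n^{-\gamma}$. Every interval $I\subset[0,1]$ containing $t_0$ has $G(I)\ge c|I|$.

If $F_0(t_0+x)<\theta<\hat F_n(t_0)$, then (3.3) with $t=t_0+x$ and Lemma 3 give

$$c\{\theta-F_0(t_0+x)\}\le C\rho\,x^{-(1-2\alpha)/3}\|e\|_3+\mathcal E_n^*(x).$$

Let $\theta\uparrow\hat F_n(t_0)$. If instead $\hat F_n(t_0)<F_0(t_0-x)$, use (3.4) with $\theta=\hat F_n(t_0)$ and $s=t_0-x$. In all cases,

$$|e(t_0)|\le C\big\{x+\rho\,x^{-(1-2\alpha)/3}\|e\|_3+\mathcal E_n^*(x)\big\}.$$

By Theorem 1 and (3.2), each term has expectation at most $Cn^{-\gamma}$, uniformly over $\mathcal H_\alpha(L)$. If $\lambda=0$, the middle term vanishes and we take $x=n^{-1/3}$.

*Lower bound in Theorem 3.* If $\alpha\ge1/2$ or $\lambda=0$, apply Theorem 2 to $h\equiv2$. Otherwise use (3.6) with

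$$h^0(u,v)=(v_*-v)_+,\qquad q_n=0,\qquad R=[v_*,1].$$

Let $w=w_n\to0$ with $w_n\ge1/\log n$, and take

$$\delta=(w^6\ell^3/n)^\gamma,\qquad A=w\delta^\alpha.$$

The Hölder norm of $p_n$ is $O(w)$. So $h_n\in\mathcal H_\alpha(L)$ for large $n$, provided that $L$ exceeds a constant depending on $t_0$.

Whenever $A=w\delta^\alpha$, we have

$$\chi^2=\frac{n\delta^{4-2\alpha}}{w^5\ell^3},\qquad\frac\ell r=w^3\ell^2\delta^{\alpha-1}.\tag{5.8}$$

Here this gives $\chi^2=w$ and $m\to\infty$. Also $g^0=0$ on $R$, and $n\delta^3\to\infty$ because $\gamma<1/3$. So (3.7) and (3.8) hold.

By Lemma 5, the supremum in Theorem 3 is at least $cw_n^{6\gamma}n^{-\gamma}$ for large $n$. Suppose that $n^\gamma$ times this supremum tended to zero along a subsequence. Letting $w_n$ tend to zero slowly enough would then give a contradiction. ∎

*Proof of Theorem 4.* The upper bound follows from Theorem 3 and Markov's inequality. The assertion for $\lambda=0$ follows from Theorem 2, since $h$ is bounded and continuous.

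For the lower bound, put

$$n_l=2^lw_l^7\delta_l^{2\alpha-4},\qquad Q_l=\delta_l/\delta_{l+1}=2^{3l^2+3l+1}.$$

Then $\log_2n_l=(4-2\alpha)l^3+O(l^2)$. The sequence $n_l$ is eventually increasing, and $n_{l+1}/n_l\le Q_l^4$.

For $n_l\le n<n_{l+1}$, write $h$ in the form (3.6) with $h^0=\exp\{-1/(1-v)\}$ and $p_n=p_l$. The function $q_n$ is the sum of the other layers, and $\ell=2^{-l}$.

On $R_l$ we have $g^0\le\exp\{-2^{l-1}\}$, so $n\int_Rg^0\to0$. The other conditions in (3.7) follow from $\alpha<1/2$ and (5.8). Also by (5.8),

$$4^lw_l\le\chi\le4^lw_lQ_l^2=2^{-l^2+8l+2}.$$

Hence $\chi\to0$ and $w/(\ell\chi)\le2^{-l}$.

The layers with index below $l$ vanish for $u>t_0-\delta_l$. The layer with index $i$ has mass of order $w_i^22^{-i}\delta_i^{1+\alpha}$. Therefore $\mu'/\mu\le C2^{-28l}Q_l^{-1}$, and

$$\Big(\frac{\mu'}\mu\Big)^2\frac\chi{w\ell}\le C\,2^{-56l}\,8^l\to0.$$

So (3.8) holds, and Lemma 5 gives $P\{\hat F_n(t_0)-F_0(t_0)>\delta_l\}\to1$. Finally, $\log_2n=(4-2\alpha)l^3+O(l^2)$ implies that

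$$\delta_l\ge n^{-\gamma}\exp\{-C(\log n)^{2/3}\}.\qquad∎$$
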